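# A SHORT CONVERGENCE PROOF FOR DISCRETE RANK-ONE CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Dolzmann's convergence theorem and $L^\infty$ error estimate for the limit of successive rank-one convexifications on a uniform grid. The hypotheses are the original ones. Convergence holds if $f$ is continuous and coincides outside a ball with a rank-one convex minorant. The estimate holds if, in addition, $f$ is locally Lipschitz and its envelope is generated by at most $N$ matrices in that ball. Both statements follow from one inequality for the maxima of the discrete envelope over balls.

**Key words.** rank-one convexity, discrete convex envelopes, error estimates

**AMS subject classifications.** 65N12, 65N15, 49J45

## 1. Introduction.

The rank-one convex envelope $f^{rc}$ of a function $f$ on the space $\mathbb M^{m\times n}$ of real $m\times n$ matrices is its largest minorant that is convex along every line with a rank-one direction. It serves as a computable upper bound for the relaxed energy density in nonconvex variational problems (see [Da], [KS]). Dolzmann [Do] approximates it on a grid of width $h$ by convexifying repeatedly along finitely many rank-one directions. His main result, [Do, Theorem 3.2], says that the resulting functions $f^h$ converge to $f^{rc}$ if $f$ is continuous and agrees outside a ball with a rank-one convex minorant. It also bounds the error if $f$ is locally Lipschitz and boundedly many matrices in the ball suffice to generate $f^{rc}$.

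The proof in [Do] starts from the representation of $f^{rc}$ by rank-one trees and shows that the trees can be confined to the ball. It then moves a nearly optimal tree onto a hierarchy of nested grids, perturbing both the matrices and the weights. Dolzmann and Walkington [DW] obtained the rate $h^{1/3}$, again by approximating trees, and Bartels [Ba] obtained a linear rate for a different scheme with more directions and with interpolation. Oberman and Ruan [OR] proved convergence of a closely related difference scheme without trees. They use the comparison principle for viscosity solutions, Perron's method, and the theorem of Barles and Souganidis [BS], and this argument gives no rate. For rates in the case of the convex envelope see [LN].

In this note we derive both parts of Dolzmann's theorem from one elementary inequality. Let $M^h_\rho(X)$ be the largest value of $f^h$ at the grid points within distance $\rho$ of $X$. This function of $X$ is rank-one convex up to a small increase of the radius:

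$$M^h_\rho(\lambda A+(1-\lambda)B)\le \lambda M^h_{\rho'}(A)+(1-\lambda)M^h_{\rho'}(B),\qquad \rho'=\rho+O(h^{1/3}),\tag{1.1}$$

for small $h$ and for $A,B$ in a bounded set with $\operatorname{rank}(A-B)\le1$. The matrices $A,B$ need not lie on the grid, and the weight $\lambda$ is not perturbed. Letting $h\to0$ in (1.1) proves convergence, and applying (1.1) $N-1$ times proves the error estimate. Thus we need no representation formula, no localization lemma, no tree on the grid, and no viscosity theory. The only result we quote is the continuity of rank-one convex functions.

Several ingredients are borrowed. The use of the minorant outside the ball and the rounding of the two factors of a rank-one matrix come from the proofs of [Do, Lemmas 2.3 and 4.1]. The exponent $1/3$ and the choice of integer vectors of length about $h^{-1/3}$ are due to [DW], whose method we describe from memory. The upper limit in section 4 is the half-relaxed limit used in [BS] and [OR]. Our contribution is (1.1), which we have not seen elsewhere, and its use for both assertions.

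Section 2 fixes the notation, section 3 recalls the algorithm and states the results, and section 4 contains the proof.

## 2. Preliminaries.

We use the Euclidean norm on $\mathbb M^{m\times n}$, so that $|a\otimes b|=|a||b|$, and we write $B_r=\{X:|X|\le r\}$.

**Definition 2.1.** A function $u:\mathbb M^{m\times n}\to\mathbb R$ is *rank-one convex* if $u(X)\le\lambda u(A)+(1-\lambda)u(B)$ whenever

$$X=\lambda A+(1-\lambda)B,\qquad \operatorname{rank}(A-B)\le1,\qquad 0<\lambda<1.\tag{2.1}$$

The *rank-one convex envelope* $f^{rc}$ is the supremum of all rank-one convex $u\le f$.

Throughout the paper $r>0$ is fixed and we make the assumption of [Do, Theorem 3.2]:

**(H)** $f,g:\mathbb M^{m\times n}\to\mathbb R$ are continuous, $g$ is rank-one convex, $g\le f$ everywhere, and $g=f$ outside $B_r$.

Then $g\le f^{rc}\le f$, and $f^{rc}$ is rank-one convex, being a supremum of such functions. It is also continuous, since a real valued function that is convex in each variable is locally Lipschitz [Da, Chapter 2].

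The next definition is needed only for the hypothesis of the error estimate.

**Definition 2.2.** A *splitting* replaces a pair $(\mu,X)$ by the two pairs $(\lambda\mu,A)$ and $((1-\lambda)\mu,B)$, where (2.1) holds. A family $(\lambda_i,F_i)_{i=1}^k$ satisfies *condition $\mathcal H_k$ with center $F$* if it arises from $(1,F)$ by $k-1$ splittings. We write $f\in\mathcal E^N(B_r)$ if for every $F\in B_r$

$$f^{rc}(F)=\inf\Big\{\sum_{i=1}^k\lambda_if(F_i):\ k\le N,\ (\lambda_i,F_i)\in\mathcal H_k\text{ with center }F,\ F_i\in B_r\Big\}.\tag{2.2}$$

This is the recursive condition of [Da], [Do], read from the center outwards and with pairs of weight zero discarded. Note that $\sum\lambda_i=1$ and $\sum\lambda_iF_i=F$. If all $F_i$ lie in $B_r$, then by convexity so does every matrix that occurs during the splittings.

## 3. Discretization and statement of the results.

For $h>0$ the grids and the directions of [Do] are

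$$\mathcal G(h,\infty)=h\mathbb Z^{m\times n},\qquad \mathcal G(h,s)=\mathcal G(h,\infty)\cap B_s,$$

$$\mathcal R_{h,r}=\{h\,a\otimes b:\ a\in\mathbb Z^m,\ b\in\mathbb Z^n,\ h|a|^2\le2r,\ h|b|^2\le2r\}.$$

The algorithm starts from $f_0^h=f$ on $\mathcal G(h,2r)$. One sweep turns $f_i^h$ into $f_{i+1}^h$ by visiting, in any order, all lines $F+\mathbb RR$ with $F\in\mathcal G(h,2r)$ and $0\ne R\in\mathcal R_{h,r}$. At each visit the current values at the points of $\mathcal G(h,2r)$ on the line are replaced by their one-dimensional convex envelope.

As in [Do, Theorem 3.1], the discrete envelope is the limit $f^h=\lim_{i\to\infty}f_i^h$, so no stopping tolerance enters. The existence of the limit is part of Lemma 4.1 below. We set $f^h=f$ at the points of $\mathcal G(h,\infty)$ outside $B_{2r}$, and we define

$$\sigma=\sigma(h)=\big((m+n)\,r^2h\big)^{1/3}.$$

**Theorem 3.1.** *Assume* (H).

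(i) *We have $\|f^h-f^{rc}\|_{\infty;\mathcal G(h,r)}\to0$ as $h\to0$.*

(ii) *If $f\in\mathcal E^N(B_r)$ and $f$ has Lipschitz constant $L$ on $B_{2r}$, then for every $h>0$*

$$\|f^h-f^{rc}\|_{\infty;\mathcal G(h,r)}\le3(N-1)L\,\sigma(h).$$

This contains [Do, Theorem 3.2] with its constants.

**Corollary 3.2** (Dolzmann). *Assume* (H), *and let $h_i\searrow0$ be such that the grids $\mathcal G(h_i,\infty)$ increase with $i$. Then $\|f^{h_i}-f^{rc}\|_{\infty;\mathcal G(h_j,r)}\to0$ as $i\to\infty$, for each $j$. Under the assumptions of Theorem* 3.1(ii), *for all indices $k_0\le i_0<\dots<i_{N-1}\le\ell$,*

$$\|f^{h_\ell}-f^{rc}\|_{\infty;\mathcal G(h_{k_0},r)}\le L\sum_{j=0}^{N-2}(\delta_j+2rq_j)+\Big(\sup_{B_{2r}}|f|\Big)\max_{0\le j\le N-2}q_j,$$

*where $\delta_j=\sqrt{2r(m+n)h_{i_j}}$ and $q_j=h_{i_{j+1}}/h_{i_j}$. For $N=1$ the right-hand side is read as zero.*

*Proof.* The coarser grids are contained in the finer ones, so Theorem 3.1 applies on them. For the estimate, the inequality between the arithmetic and geometric means gives

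$$\frac{\delta_j}2+\frac{\delta_j}2+2rq_j\ge3\Big(\frac{r\,\delta_j^2q_j}{2}\Big)^{1/3}=3\sigma(h_{i_{j+1}})\ge3\sigma(h_\ell).\qquad\square$$

*Remarks.*

(1) The proof shows that the term containing $\sup|f|$ can be dropped.

(2) Theorem 3.1 needs no nested grids and measures the error at all points of $\mathcal G(h,r)$. The order $h^{1/3}$ in (ii) is that of [DW], and we do not improve it.

## 4. Convergence of the algorithm.

The first lemma contains everything we use about the algorithm.

**Lemma 4.1.** *The limit $f^h$ exists, $f^{rc}\le f^h\le f$ on $\mathcal G(h,\infty)$, and*

$$2f^h(Z)\le f^h(Z+R)+f^h(Z-R)\tag{4.1}$$

*for all $Z\in\mathcal G(h,\infty)$ and all $R\in\mathcal R_{h,r}$ with $|R|\le r$.*

*Proof.* A convexification increases no value. It also preserves the lower bound $f^{rc}$, because $f^{rc}$ is convex on the line being visited. Hence the iterates decrease to a limit between $f^{rc}$ and $f$.

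If $Z\in B_r$, then $Z\pm R\in\mathcal G(h,2r)$. The visit to this line yields $2f^h_{i+1}(Z)\le f^h_i(Z+R)+f^h_i(Z-R)$, and we let $i\to\infty$. If $Z\notin B_r$, then $f^h(Z)=g(Z)$, and (4.1) follows from the rank-one convexity of $g$ and from $g\le f^h$. $\square$

Next we show that every rank-one direction is nearly parallel to a short admissible step.

**Lemma 4.2.** *Let $\sigma\le r$ and $\operatorname{rank}D\le1$. Then there exist $R\in\mathcal R_{h,r}$ and $t\in\mathbb R$ with $|R|\le\sigma$ and $|D-tR|\le\sigma|D|/r$.*

*Proof.* Put $K=\sqrt{\sigma/h}$. The assertion is homogeneous in $(D,t)$, so we may assume that $D=x\otimes y$ with $|x|=|y|=K$. Round the entries of $x$ and $y$ towards zero to obtain integer vectors $a$ and $b$. Then $h|a|^2,\,h|b|^2\le\sigma$, so $R=h\,a\otimes b$ belongs to $\mathcal R_{h,r}$ and $|R|\le\sigma$.

Let $x'$ and $y'$ be the orthogonal projections of $x$ onto $\mathbb Ra$ and of $y$ onto $\mathbb Rb$. Then $x'\otimes y'=tR$ for some $t$. Moreover $|x-x'|^2\le|x-a|^2\le m$, and likewise $|y-y'|^2\le n$. The two terms in

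$$D-tR=(x-x')\otimes y+x'\otimes(y-y')$$

are orthogonal because $x-x'\perp x'$. Therefore

$$|D-tR|^2\le(m+n)K^2=\frac{(m+n)h}{\sigma}\,|D|^2=\frac{\sigma^2}{r^2}\,|D|^2.\qquad\square$$

For $X\in\mathbb M^{m\times n}$ and $\rho\ge0$ define

$$M^h_\rho(X)=\max\{f^h(Z):\ Z\in\mathcal G(h,\infty),\ |Z-X|\le\rho\},$$

with $\max\emptyset=-\infty$. This quantity is nondecreasing in $\rho$. The precise form of (1.1) is as follows.

**Lemma 4.3.** *Let $\sigma\le r$, let $X,A,B,\lambda$ satisfy* (2.1), *and let $\rho'\ge\rho+\sigma(1+|A-B|/r)$. Then*

$$M^h_\rho(X)\le\lambda M^h_{\rho'}(A)+(1-\lambda)M^h_{\rho'}(B).$$

*Proof.* Choose $R$ and $t$ for $D=A-B$ by Lemma 4.2, and let $Z$ be any grid point with $|Z-X|\le\rho$. By (4.1), the piecewise affine interpolant $\varphi:\mathbb R\to\mathbb R$ of the values $\varphi(k)=f^h(Z+kR)$, $k\in\mathbb Z$, is convex.

Let $|s|\le1$. There is an integer $k$ with $|k-st|\le1$ and $\varphi(st)\le\varphi(k)$, and

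$$|Z+kR-(X+sD)|\le|Z-X|+|k-st|\,|R|+|s|\,|tR-D|\le\rho'.$$

Hence $\varphi(st)\le M^h_{\rho'}(X+sD)$. Since $A=X+(1-\lambda)D$ and $B=X-\lambda D$, we obtain

$$f^h(Z)=\varphi(0)\le\lambda\varphi\big((1-\lambda)t\big)+(1-\lambda)\varphi(-\lambda t)\le\lambda M^h_{\rho'}(A)+(1-\lambda)M^h_{\rho'}(B).\qquad\square$$

*Proof of Theorem* 3.1. Since $f^h\ge f^{rc}$, we only need upper bounds for $f^h$.

(i) Define

$$u(X)=\lim_{\rho\searrow0}\ \limsup_{h\to0}M^h_\rho(X).$$

From $g\le f^h\le f$ and the continuity of $f$ and $g$ we get $g\le u\le f$. Given (2.1) and $\rho>0$, Lemma 4.3 applies with $\rho'=2\rho$ for all small $h$. Letting first $h\to0$ and then $\rho\searrow0$ shows that $u$ is rank-one convex. Thus $u\le f^{rc}$ by the definition of the envelope.

If (i) were false, there would be $\eta>0$, $h_j\to0$, and $Z_j\in\mathcal G(h_j,r)$ with $f^{h_j}(Z_j)\ge f^{rc}(Z_j)+\eta$. We may assume that $Z_j\to X$. The continuity of $f^{rc}$ then gives the contradiction

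$$f^{rc}(X)+\eta\le\limsup_{j\to\infty}f^{h_j}(Z_j)\le u(X)\le f^{rc}(X).$$

(ii) Let $F\in\mathcal G(h,r)$, let $(\lambda_i,F_i)_{i=1}^k$ be any family admitted in (2.2), and put $\rho=3(k-1)\sigma$. It suffices to show that

$$f^h(F)\le\sum_{i=1}^k\lambda_if(F_i)+L\rho.\tag{4.2}$$

For $k=1$ this is the bound $f^h\le f$, so let $k\ge2$.

Suppose that $\rho\le r$, which implies $\sigma\le r$. Each of the $k-1$ splittings takes place in $B_r$, so $|A-B|\le2r$ and Lemma 4.3 applies with an increase of the radius by $3\sigma$. Start from $f^h(F)=M^h_0(F)$. At each splitting apply the lemma to the term being split, and enlarge the radius by $3\sigma$ in the other terms. This gives

$$f^h(F)\le\sum_{i=1}^k\lambda_iM^h_\rho(F_i).$$

The ball of radius $\rho$ about $F_i$ lies in $B_{2r}$, and $f^h\le f$. Hence $M^h_\rho(F_i)\le f(F_i)+L\rho$, and (4.2) follows.

If $\rho>r$, then (4.2) holds even with $f(F)$ on the left, because

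$$f(F)-\sum\lambda_if(F_i)\le L\Big(\sum\lambda_i|F_i-F|^2\Big)^{1/2}=L\Big(\sum\lambda_i|F_i|^2-|F|^2\Big)^{1/2}\le Lr.\qquad\square$$
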